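# Tracking limits of finite-rate distributed adaptive estimation over networks without return links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the mean-square boundedness of compressed distributed least mean squares (LMS) extends beyond connected undirected networks. The $m$-dimensional parameter is a Gaussian random walk with step size $\gamma$, and the noise is Gaussian. The regressors are private and cooperatively excited, and each link carries a fixed number of bits per step. Bounded error is achievable on every strongly connected network. With unquantized links, it is achievable at every sensor that all others can reach. We show that finite rate destroys the latter property for $m\ge2$ on every network that is not strongly connected, for all algorithms and all bit rates. We also determine the optimal worst-case growth of the error at such a sensor, as an upper limit in the time $k$. The error is bounded for $m=1$, of order $(\ln\ln k)^2$ for $m=2$, and of order $\gamma^2m^3\kappa^{-1}\log k$ for $m\ge3$, where $\kappa$ is a minimum cut. For $m\ge3$, the upper and lower bounds differ by an absolute factor.

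## 1 Introduction

Sensor networks often have to track a drifting parameter that no single sensor can identify. Building on the conditional excitation condition of Guo [1], Xie and Guo [2] proved stability of consensus LMS under a cooperative excitation condition that allows dependent and nonstationary regressors. Gan, Chen and Wang [3] recently retained mean-square boundedness under this condition when only compressed differences are exchanged. Their network is undirected and connected, so every sensor that sends information also receives it.

Many networks instead carry data one way, toward a fusion center. A sensor that is cut off from the informative sensors clearly cannot track. A fusion center hears from everyone, however, and with unquantized links it tracks without any reply. It is natural to expect that the guarantee of [3] extends to such a center.

Finite-rate estimation has been studied extensively for time-invariant systems. Data-rate theorems are available for one sensor [4] and for jointly observable sensors [5,6], and quantized multi-sensor filters are analyzed in [7]. In these works the decoder knows the observation matrices. The scheme in [6] also uses a feedback bit, and [8] shows that feedback can save transmission power. Interaction is known to reduce communication in static source coding [9] and distributed learning [10]. We know of no earlier result showing that, for a random-walk parameter, no finite forward rate can replace a return link.

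This paper proves such a result and determines the price. For Gaussian drift and noise, the optimal worst-case mean-square error at a sensor that all others can reach grows as follows.

| Network | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Unquantized links | bounded | bounded | bounded |
| Finite rate, strongly connected | bounded | bounded | bounded |
| Finite rate, not strongly connected | bounded | $(\ln\ln k)^2$ | $\gamma^2m^3\kappa^{-1}\log k$ |

The lower bounds hold for arbitrary algorithms along a sparse sequence of times. They use bounded nonstationary regressors with excitation constant of order $1/(nm)$, where $n$ is the number of sensors. The upper bounds hold at all large times and for all excitation constants. For $m=2$, the order falls to $\ln\ln k$ if the regressors are independent of the drift and the noise.

The mechanism is as follows. A sensor that has long been unexcited knows the parameter only to within about $\sqrt k$. When it becomes informative, its measurement is useful only if its regressor is described to precision $k^{-1/2}$. This takes order $\log k$ steps, during which the parameter drifts. Sending differences of measurements is the obvious remedy, and it succeeds in part for $m=2$. For $m\ge3$, a gradually turning regressor imitates the drift and defeats it. The main technical step is a one-way estimation bound (Lemma 2), which we derive from the I-MMSE identity [11] by charging the message at every scale of precision.

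Section 2 formulates the problem. Section 3 defines finite-rate algorithms and gives one for strongly connected networks. Section 4 states the main results, Section 5 proves them, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_l$ for the $l$-th unit vector. Mutual information $\mathrm I(\cdot\,;\cdot)$ is measured in nats, and $\operatorname{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|_F^2$. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the network and the model parameters but not on time.

### 2.2 Communication topology

The network is a directed multigraph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$. Each arc carries one bit per step, so a $B$-bit link is represented by $B$ parallel arcs.

Let $\mathcal S$ be the set of sensors that every sensor can reach, and assume $\mathcal S\ne\emptyset$. No arc leaves $\mathcal S$, and $\mathcal G$ is strongly connected exactly when $\mathcal S=\mathcal V$. If $\mathcal S\neq\mathcal V$, define

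$$\kappa=\min_{\emptyset\ne U\subseteq\mathcal V\setminus\mathcal S}\#\{\text{arcs leaving }U\}\ge1 .$$

For a star with one-way $B$-bit links to its center, $\mathcal S$ is the center and $\kappa=B$.

### 2.3 Observation model

At time $k$, sensor $i$ observes $(x_{k,i},y_{k,i})\in\mathbb R^m\times\mathbb R$, where

$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1}.$$

Here $\gamma>0$, and $\xi_0$ is deterministic and unknown. We use the normalized data

$$(\phi_{k,i},z_{k,i})=\frac{(x_{k,i},y_{k,i})}{\sqrt{1+\|x_{k,i}\|^2}} .$$

Thus $\|\phi_{k,i}\|\le1$ and $|z_{k,i}-\phi_{k,i}^\top\xi_k|\le|d_{k,i}|$.

## 3 Finite-rate distributed algorithms

### 3.1 Admissible algorithms

In a *finite-rate algorithm*, the bits sent by sensor $i$ and its estimate $\hat\xi_{k,i}$ are measurable functions of its own data so far and the bits it has received. Shared randomness independent of the data is allowed. There is no limit on memory or computation. We write

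$$\operatorname{MSE}_i(k)=\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2 .$$

If every sensor holds $b$ bits, all of them can be delivered to every sensor of $\mathcal S$ in $n^2b$ steps by relaying one bit at a time. We call this *flooding*.

### 3.2 Algorithm design

The following variant of the sign-error algorithm [12] keeps a common auxiliary state, in the spirit of [3]. The constants $h$ and $\beta$ are those of Assumption 2 below.

**Algorithm 1** (strongly connected networks). All sensors start from $q=0$ and always output $q$. Time is divided into rounds of a fixed length $P>h$, long enough for Step 2. In the round $(t,t+P]$:

1. Sensor $i$ computes $g_i=\sum_{s=t+1}^{t+h}\phi_{s,i}\operatorname{sgn}(z_{s,i}-\phi_{s,i}^\top q)$.
2. It rounds $g_i$ to the nearest $\check g_i\in(\beta/\sqrt m)\mathbb Z^m$ and floods $\check g_i$. This takes a bounded number of bits, since $\|g_i\|\le h$.
3. At time $t+P$, every sensor replaces $q$ by $q+\sum_i\check g_i$.

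## 4 Tracking limits of finite-rate algorithms

Let $\{\mathscr F_k\}$ be a filtration such that $x_{k,i}$, $\omega_k$ and $d_{k-1,i}$ are $\mathscr F_k$-measurable.

**Assumption 1.** The vector $(\omega_{k+1},d_{k,1},\dots,d_{k,n})$ is independent of $\mathscr F_k$ and has law $N(0,I_m)\otimes N(0,\sigma^2I_n)$, where $\sigma\ge0$.

**Assumption 2** (Cooperative excitation). There are $h\in\mathbb N^+$ and $\beta\in(0,1)$ such that, for all $t\ge0$,

$$\mathbb E\Big[\frac1{n(1+h)}\sum_{i=1}^n\sum_{s=t+1}^{t+h}\phi_{s,i}\phi_{s,i}^\top\,\Big|\,\mathscr F_t\Big]\ge\beta I\quad\text{a.s.}$$

A *signal* is a joint law of regressors, drift and noise satisfying both assumptions. It is *open-loop* if the regressors are independent of $\{\omega_k,d_{k,i}\}$.

**Remark 1.** Assumption 2 is the excitation condition of [3]. Assumption 1 is the Gaussian case of the noise and drift condition there. Hence our lower bounds apply to the signal class of [3], while our upper bounds use the Gaussian tails.

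For a window length $W\le t$ divisible by $h$, the *snapshot* of sensor $i$ at time $t$ is

$$H_i=\frac1{nW}\sum_{s=t-W+1}^t\phi_{s,i}\phi_{s,i}^\top,\qquad v_i=\frac1{nW}\sum_{s=t-W+1}^t\phi_{s,i}z_{s,i}.$$

Put $H=\sum_iH_i$ and

$$E_t(W)=1+\max_{s\ge0,\ |s-t|\le W}\big(\|\xi_s-\xi_t\|+\max_i|d_{s,i}|\big).$$

**Lemma 1.** *For every signal, $\sum_i\|v_i-H_i\xi_t\|\le E_t(W)$. Moreover, for $\lambda\ge1$,*

$$\mathbb P\{H\not\ge\tfrac\beta2I\}\le Ce^{-cW},\qquad \mathbb P\{E_t(W)>C\lambda\sqrt W\}\le Ce^{-\lambda^2}.$$

*Proof.* The first claim follows from $\|\phi_{s,i}\|\le1$. Split the window into blocks of length $h$. The conditional means of their contributions to $H$ add up to at least $\beta I$. The centered contributions are martingale differences of norm $O(1/W)$, so Azuma's inequality, applied entrywise, gives the second claim. The third follows from Lévy's maximal inequality and Gaussian tails. ∎

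The next lemma is the source of all our lower bounds.

**Lemma 2.** *Fix $r,q\ge1$. Let $A$ be uniform on $[0,1/(rq)]^{r\times q}$, and let $Z\sim N(0,I_r)$, $u\sim N(0,L^2I_r)$ and $p\sim N(0,L^2I_q)$, all independent. There is $\varepsilon_L$, depending only on $r,q,L$ and tending to $0$ as $L\to\infty$, such that every message $M=M(A,\,Z+u+Ap)$ with at most $2^b$ values satisfies*

$$\operatorname{mmse}(Z\,|\,M,u,p)\ge r-(1+\varepsilon_L)\frac{b}{q\log_2L}-\varepsilon_L .$$

We first record the cases in which boundedness survives.

**Theorem 1.** *If $\mathcal S=\mathcal V$, Algorithm 1 satisfies $\sup_k\operatorname{MSE}_i(k)<\infty$ for every signal and every $i$. If the links are unquantized, bounded error is achievable at every $i\in\mathcal S$, whether or not $\mathcal S=\mathcal V$.*

**Theorem 2** (Lower bounds). *Suppose $\mathcal S\ne\mathcal V$, and fix $\gamma>0$ and $\sigma\ge0$. In each case below there is a signal with $\xi_0=0$, $\|x_{k,i}\|^2\le3$, $h=m$ and $\beta=1/(24n(m+1))$ for which the stated inequality holds for every finite-rate algorithm and every $i\in\mathcal S$.*

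*(a) For $m\ge3$, with an open-loop signal,*
$$\limsup_{k\to\infty}\frac{\operatorname{MSE}_i(k)}{\log_2k}\ge\frac{\gamma^2m^3}{256\,\kappa}.$$

*(b) For $m=2$,*
$$\limsup_{k\to\infty}\frac{\operatorname{MSE}_i(k)}{(\ln\ln k)^2}\ge\frac{\gamma^2}{256}.$$

*(c) For $m=2$, with an open-loop signal,*
$$\limsup_{k\to\infty}\frac{\operatorname{MSE}_i(k)}{\ln\ln k}\ge\frac{\gamma^2}{20}.$$

**Theorem 3** (Upper bounds). *Suppose $\mathcal S\ne\mathcal V$, and fix $m,h,\beta$. There is a deterministic finite-rate algorithm such that the following holds for every signal with these constants and every $i\in\mathcal S$.*

*(a) For $m\ge3$,*
$$\limsup_{k\to\infty}\frac{\operatorname{MSE}_i(k)}{\log_2k}\le\frac{\gamma^2m^3}{\kappa}.$$

*(b) For $m=2$, $\operatorname{MSE}_i(k)=O((\ln\ln k)^2)$. If the signal is open-loop, $\operatorname{MSE}_i(k)=O(\ln\ln k)$.*

*(c) For $m=1$, $\sup_k\operatorname{MSE}_i(k)<\infty$.*

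**Remark 2.** For $m\ge2$ and finite rates, a boundedness guarantee over all signals holds at a given sensor if and only if the whole network is strongly connected. Theorem 2 covers the sensors in $\mathcal S$. A sensor outside $\mathcal S$ fails trivially when all excitation is placed at a sensor that cannot reach it. Theorem 2 holds even without measurement noise, and even if the algorithm knows the law of the signal.

**Remark 3.** For $m\ge3$, the leading order involves neither the noise level nor the excitation constants, and it sees the network only through $\kappa$. For $m=2$, no increase in the bit rate reduces the lower bounds (b) and (c).

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

At the start of a round, $e=q-\xi_t$ is $\mathscr F_t$-measurable. At its end, the error is $e+\Delta$, where $\Delta=\sum_i\check g_i-(\xi_{t+P}-\xi_t)$. For $e\neq0$, write $\phi=\phi_{s,i}$ and $\epsilon=z_{s,i}-\phi^\top\xi_t$. Then

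$$\phi^\top e\,\operatorname{sgn}(\epsilon-\phi^\top e)\le-|\phi^\top e|+2|\epsilon|\le-\frac{(\phi^\top e)^2}{\|e\|}+2|\epsilon| .$$

Assumption 2 and the bound $\|\check g_i-g_i\|\le\beta$ give

$$\mathbb E[e^\top\Delta\,|\,\mathscr F_t]\le-n(1+h)\beta\|e\|+n\beta\|e\|+C\le-\beta\|e\|+C.$$

Let $D=\|e+\Delta\|-\|e\|$. Since $D\le(e^\top\Delta+\|\Delta\|^2/2)/\|e\|$, we have $\mathbb E[D|\mathscr F_t]\le-\beta/2$ whenever $\|e\|$ exceeds a constant. Also $|D|\le C+\|\xi_{t+P}-\xi_t\|$.

We now use the exponential drift argument of Hajek [13]. For $0<\lambda\le1$, we have $\exp(\lambda D)\le1+\lambda D+\lambda^2\exp(2|D|)$. For small $\lambda$, this yields

$$\mathbb E[\exp(\lambda\|e+\Delta\|)\,|\,\mathscr F_t]\le(1-c)\exp(\lambda\|e\|)+C .$$

Iteration bounds the error at the ends of rounds, and the drift within a round adds $O(1)$. With unquantized links, a sensor in $\mathcal S$ receives all raw data within $n$ steps and simulates Algorithm 1 with this delay. ∎

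### 5.2 Proof of Lemma 2

Let $\hat Z(M,u,p)=\mathbb E[Z|M,u,p]$, $F=\|Z-\hat Z\|^2$ and $D=\mathbb EF$. We view $F$ as a function of $(A,Z,u,p)$. Note that $\mathbb EF^2\le16\,\mathbb E\|Z\|^4$ and $\|A\|_F\le1$.

Take independent $A,u_0,p_0,V$, where $A,u_0,p_0$ have the laws of $A,u,p$, and $V$ is an $r\times q$ standard Gaussian matrix. For $1\le R\le R_*:=L/\ln L$, set

$$\mathcal M=\big(u_0,\,p_0,\,M(A,u_0+Ap_0)\big),\qquad Y_R=RA+V .$$

We show that the same estimator $\hat Z$ denoises $Y_R$ at every scale $R$. Fix a column $l$ and put

$$Z'=Ve_l,\qquad u'=u_0-Y_Re_l,\qquad p'=p_0+Re_l .$$

Then $Z'+u'+Ap'=u_0+Ap_0$. So the message for $(A,Z',u',p')$ is the one contained in $\mathcal M$, and $\hat Z(M,u',p')$ is a function of $(\mathcal M,Y_R)$.

The pair $(A,Z')$ has the law of $(A,Z)$. Given this pair, $(u',p')$ is Gaussian with covariance $L^2I$ and mean $(-RAe_l-Z',\,Re_l)$. Therefore the $\chi^2$-divergence of the law of $(A,Z',u',p')$ from that of $(A,Z,u,p)$ is

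$$\mathbb E\exp\frac{\|RAe_l+Z'\|^2+R^2}{L^2}-1\le e^{3R_*^2/L^2}\,\mathbb Ee^{2\|Z\|^2/L^2}-1\longrightarrow0 .$$

By the Cauchy–Schwarz inequality, $\mathbb EF(A,Z',u',p')\le D+\delta_L$, where $\delta_L\to0$ uniformly in $R$, $l$ and the encoder. Summing over the columns gives

$$R^2\operatorname{mmse}(A\,|\,\mathcal M,Y_R)=\operatorname{mmse}(V\,|\,\mathcal M,Y_R)\le q(D+\delta_L).\tag{1}$$

The I-MMSE identity [11, Theorem 2] states that

$$\frac{d}{d\tau}\mathrm I(X;\sqrt\tau X+V)=\frac12\operatorname{mmse}(X\,|\,\sqrt\tau X+V)$$

for square-integrable $X$ and independent standard Gaussian $V$. Apply it conditionally on $\mathcal M$, with $\tau=R^2$. Using (1) and $\mathrm I(A;Y_1|\mathcal M)\le1/2$, we obtain

$$\mathrm I(A;Y_{R_*}|\mathcal M)\le\tfrac12+q(D+\delta_L)\ln R_* .$$

On the other hand, $\mathrm I(A;\mathcal M)\le b\ln2$, because $(u_0,p_0)$ is independent of $A$. The differential entropy of $Y_{R_*}$ is at least that of $R_*A$. Hence

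$$\mathrm I(A;Y_{R_*}|\mathcal M)\ge\mathrm I(A;Y_{R_*})-\mathrm I(A;\mathcal M)\ge rq\ln R_*-C_{r,q}-b\ln2 .$$

Comparing the two bounds and using $\ln R_*\sim\ln L$ proves the lemma. ∎

### 5.3 Proof of Theorem 2

Choose a set $U$ attaining $\kappa$, a sensor $j\in U$ and a sensor $i_0\in\mathcal S$. All regressors not specified below are zero.

For each sufficiently large power of two $K$, there is an *episode* $(K,K+N]$ with $N=O(\log K)$. It is preceded by the *gap* $(3K/4,K]$, which meets no episode. Each episode has its own independent matrix $A$, distributed as in Lemma 2. Let $l(t)\in\{1,\dots,m\}$ satisfy $l(t)\equiv t\pmod m$. Outside the episodes, $x_{t,i_0}=e_{l(t)}$.

**(a) The signal.** Let $r$ be the integer nearest to $m/3$, and let $q=m-2r\geq 1$. Then $r^2q\ge m^3/32$. This is immediate for $m=3,4$, and for $m\ge5$ it follows from $r^2q\ge m^3/27-m/9-2/27$.

Split $\xi=\operatorname{col}(\xi^a,\xi^b,\xi^c)$ into blocks of sizes $r,r,q$, and take $N=\lfloor rq\log_2K/(4\kappa)\rfloor$. During an episode, put $\tau_t=(t-K)/N$ and $l=l(t)$. If $l>r$, keep $x_{t,i_0}=e_l$. If $l\le r$, set $x_{t,i_0}=0$ and

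$$x_{t,j}=\operatorname{col}(e_l,\ \tau_te_l,\ \tau_tA^\top e_l),\qquad e_l\in\mathbb R^r .$$

The nonzero regressors of any $m$ consecutive steps are, up to order, the rows of a matrix

$$X=\begin{pmatrix}I_r&B\\0&I_{r+q}\end{pmatrix},\qquad\|B\|\le\sqrt2 .$$

Thus $\|X^{-1}\|^2\le(1+\sqrt2)^2<6$. Each row has squared norm at most $3$, so the corresponding matrices $\phi\phi^\top$ sum to at least $I/24$. Assumption 2 therefore holds, even pathwise.

**Reduction to Lemma 2.** Fix an episode and define

$$Z=\frac{\xi^a_{K+N}-\xi^a_K}{\gamma\sqrt N},\qquad u=\frac{\xi^b_K-\xi^b_{3K/4}}{\gamma\sqrt N},\qquad p=\frac{\xi^c_K-\xi^c_{3K/4}}{\gamma\sqrt N}.$$

These have the laws in Lemma 2, with $L^2=K/(4N)$. Each is a scaled sum of Gaussian increments. Let $\Gamma$ consist of:

- the deviations of those increments from their averages within each sum;
- all other increments and all measurement noise;
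- the matrices of the other episodes and the algorithm's randomness.

Then $\Gamma$ is independent of $(A,Z,u,p)$, and we condition on it.

Up to time $K+N$, the data of $i_0$ depend only on $(u,p)$. The data of $j$ are fixed up to time $K$. In the episode, its informative outputs are

$$y_{t,j}=\gamma\sqrt N\,\tau_t\,e_l^\top(Z+u+Ap)+(\text{a function of }A).$$

No arc leaves $\mathcal S$. So everything sent by sensors outside $\mathcal S$ is fixed up to time $K$, and during the episode it is a function of $(A,Z+u+Ap)$.

Let $M$ be the $\kappa N$ bits that leave $U$ during the episode. Every estimate formed in $\mathcal S$ at time $K+N$ is a function of $(M,u,p)$, while $\xi^a_{K+N}$ equals $\gamma\sqrt NZ$ plus a constant. Since $\kappa N/(q\log_2L)\to r/2$, Lemma 2 gives

$$\operatorname{MSE}_i(K+N)\ge\gamma^2N\Big(\frac r2-o(1)\Big)=(1-o(1))\frac{\gamma^2r^2q}{8\kappa}\log_2K .$$

This proves (a).

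**(b) The signal.** Take $r=q=1$, $N=\lfloor\log_2K/(4\kappa)\rfloor$ and $G=\lfloor\frac1{10}\ln N\rfloor$. Sensor $i_0$ has regressor $e_2$ at all even times. The episode contains $\lfloor N/G\rfloor$ consecutive *trials* of length $G$. At each odd time of the episode, an independent fair coin sets $x_{t,i_0}$ to $e_1$ or to $0$.

Let $Z$ be the increment of the first coordinate of $\xi$ over a trial, divided by $\gamma G$, so that $Z\sim N(0,1/G)$. The trial *succeeds* if all its fair coins give $0$ and a further coin, tossed at its end, accepts. The acceptance probability is

$$\alpha(Z)=\exp\big((G-1)(Z^2-16)/2\big)\,\mathbf 1\{|Z|\le4\}.$$

After the first success, the odd-time regressors are changed to $x_{t,i_0}=0$ and $x_{t,j}=\operatorname{col}(1,A)$ for the rest of the episode.

Any two consecutive steps contain $e_2$. With conditional probability at least $1/2$, they also contain a regressor $\operatorname{col}(1,a)$ with $a\in[0,1]$. The two matrices $\phi\phi^\top$ then sum to at least $I/12$, which verifies Assumption 2.

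**Reduction to Lemma 2.** Trials succeed independently, each with probability at least

$$2^{-G}\cdot\tfrac12e^{-8(G-1)}\ge e^{-9G}\ge N^{-0.9}.$$

Hence some trial succeeds with probability $1-o(1)$. Condition on the index of the first success. By the choice of $\alpha$, its variable $Z$ is now standard Gaussian conditioned on $[-4,4]$.

Let $u$ and $p$ be the increments of the two coordinates of $\xi$ over the gap, divided by $\gamma G$. Thus $L=\sqrt K/(2G)$. Condition as in (a) on the remaining increments and deviations, the noise, the fair coins, the randomness of the other episodes, and the algorithm's randomness. The variables $A,Z,u,p$ remain independent.

Again the data of $i_0$ depend only on $(u,p)$, and those of $j$ only on $(A,Z+u+Ap)$. The first coordinate of $\xi_{K+N}$ is $\gamma G(u+Z)$ plus a constant.

An estimator of the truncated $Z$ may be clipped to $[-4,4]$ without loss. Using it for an untruncated standard Gaussian $Z$ then adds at most $4\,\mathbb E[Z^2;|Z|>4]<0.01$ to its risk. Since $\kappa N/\log_2L\to1/2$, Lemma 2 gives

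$$\operatorname{MSE}_i(K+N)\ge(0.49-o(1))\gamma^2G^2 .$$

As $G\sim\frac1{10}\ln\ln K$, this proves (b).

**(c)** Omit the acceptance coin, which makes the signal open-loop, and normalize $Z,u,p$ by $\gamma\sqrt G$. Then $Z$ is exactly standard Gaussian. The same reduction gives $\operatorname{MSE}_i(K+N)\ge(1/2-o(1))\gamma^2G$. ∎

### 5.4 Proof of Theorem 3

A *job* is a communication task launched at a predetermined time. Several jobs send residues that the receiver resolves from a rough estimate. This is the familiar modulo form of coding with side information; see, for example, [14]. Only large $k$ matter, and estimates are zero until they are first defined.

**Step 1: the case $m=1$.** If $\phi_{t,i}^2\ge\beta/2$, call $z_{t,i}/\phi_{t,i}$ a *reading*. It differs from $\xi_t$ by at most $C|d_{t,i}|$. Let $P$ be a multiple of $h$ that suffices to flood six bits per sensor.

The job launched at time $\nu P$ has *level* $j$ if $2^j$ is the largest power of two dividing $\nu$. In this job, each sensor takes its latest reading $\zeta$ from the last $2^jP$ steps and floods $\lfloor\zeta/4^j\rfloor\bmod32$. It floods a blank if it has no such reading.

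At time $k$, let $J$ be the highest level of a completed job, so that $2^J\asymp k$. Start from $\theta=0$, and process the latest completed jobs of levels $j=J,\dots,0$. If level $j$ has a nonblank symbol $a$, move $\theta$ to the nearest point of $4^j(a+32\mathbb Z)$. Output the final $\theta$.

Call level $j$ *good* if it has a nonblank symbol and all its readings lie within $4^j$ of $\xi_k$. For $j=J$, also require $|\xi_k|\le4^J$. These readings are at most $2^{j+2}P$ steps old. By Lemma 1, level $j$ is bad with probability at most $Ce^{-c2^j}$.

Suppose $|\theta-\xi_k|\le8\cdot4^j$ before a good level. The point $4^j\lfloor\zeta/4^j\rfloor$ is then within $10\cdot4^j$ of $\theta$, so it is selected, and the new error is at most $2\cdot4^j$. Any move at level $j$ has length at most $16\cdot4^j$.

So the final error is at most $2$ if all levels are good. If the highest bad level is $j$, it is at most $C4^j+|\xi_k|\mathbf 1\{j=J\}$. Summing the squared errors against the probabilities $Ce^{-c2^j}$, with the Cauchy–Schwarz inequality for the last term, proves (c).

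**Step 2: a common reference for $m\ge2$.** Put $\ell=\ell(t)=\lceil\log_2t\rceil$. Each job uses the value of $\ell$ at its launch. This value changes by at most one over $O(\ell^3)$ steps, so we suppress the distinction. Let $W_0=h\lceil C_0\ln\ell\rceil$, with $C_0$ large. Whenever a matrix to be inverted is not at least $\beta I/8$, the result of the computation is set to zero.

Define *frames* by $T_{f+1}=T_f+\ell(T_f)^3$, with $T_1$ large. Reserve the steps $t$ divisible by $\ell(t)$ for the following slow job. At $T=T_f$, each sensor takes two snapshots, with windows $h\ell^2$ and $W_0$. It clips their entries to $[-T,T]$, rounds them to multiples of $1/T$, and floods them. This needs $O(\ell)$ reserved steps, so it ends before $T_{f+1}$.

For each window, the sensors of $\mathcal S$ solve the rounded equation $H\theta=\sum_iv_i$. The solution always has norm $O(T)$. By Lemma 1, for window $W$,

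$$\|\theta-\xi_T\|\le CE_T(W)\quad\text{if }H\ge\tfrac\beta2I\text{ and }\|\xi_T\|+E_T(W)\le T.\tag{2}$$

For $W=h\ell^2$, these conditions fail with probability at most $Ce^{-c\ell^2}$, which is smaller than every power of $1/T$. Use this long-window solution as the *reference* $\bar\xi_t$ for $T_{f+1}\le t<T_{f+2}$. It is shared by all of $\mathcal S$, and for every $p\ge1$,

$$\mathbb E\|\bar\xi_t-\xi_t\|^p\le C_p\ell^{3p/2}.\tag{3}$$

Let $\mathcal O_k$ be the event that $\|\xi_k\|\le\ell\sqrt k$ and that, for all $t$ with $|t-k|\le3\ell^3$:

- the quantities $\|\xi_t-\xi_k\|$, $\|\bar\xi_t-\xi_k\|$ and $\max_i|d_{t,i}|$ are at most $\ell^{7/4}$;
- the snapshots with window $W_0$ at time $t$ satisfy $H\ge\beta I/2$.

By (3), Lemma 1 and a union bound, $\mathbb P(\mathcal O_k^c)=O(\ell^{-10})$ if $C_0$ is large enough.

Every output at time $k$ will be projected onto the ball of radius $\ell^2$ about $\bar\xi_k$. On $\mathcal O_k$ this cannot increase the error. The complement of $\mathcal O_k$ contributes $O(\ell^4\cdot\ell^{-5})=o(1)$ to the mean-square error, by the Cauchy–Schwarz inequality. It therefore suffices to work on $\mathcal O_k$.

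**Step 3: the case $m\ge3$.** We use Edmonds' theorem [15]: if every nonempty vertex set that excludes the root has at least $\kappa$ outgoing arcs, then there are $\kappa$ arc-disjoint spanning trees directed toward the root. Apply it to $\mathcal G$ with $\mathcal S$ contracted to the root.

Fast jobs run back to back on the unreserved steps. At a launch time $t$, each sensor takes a snapshot with window $W_0$. Let $Q=2^{\lceil\ell/2\rceil}$. A sensor outside $\mathcal S$ rounds the entries of $QH_i$ and $v_i$ to integers, clips them to $[-\ell^2Q,\ell^2Q]$, and adds $\ell^2Q$. No clipping occurs on $\mathcal O_k$. By the symmetry of $H_i$, this produces $m(m+3)/2$ nonnegative integers of $\ell/2+O(\log\ell)$ bits each.

Split these integers into digits of $\lceil\sqrt\ell\rceil$ bits, and distribute the digit positions evenly among the $\kappa$ trees. Along each tree, add corresponding digits without carrying, in a pipeline. A partial sum needs only $\lceil\log_2n\rceil$ extra bits. This phase takes

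$$(1+o(1))\frac{m(m+3)}{4\kappa}\,\ell\tag{4}$$

steps. The sensors of $\mathcal S$ then remove the known offsets and add their own snapshots. They now hold additive shares $(H_i',v_i')$ of totals $(\tilde H,\tilde v)$ that satisfy

$$\|\tilde H-H\|\le C/\sqrt t,\qquad\|\tilde v-\tilde H\xi_t\|\le C\big(E_t(W_0)+\|\xi_t\|/\sqrt t\big).$$

Each $i\in\mathcal S$ floods the entries of $H_i'$ and $v_i'-H_i'\bar\xi_t$, reduced modulo $\ell^3$ and rounded to multiples of $\ell^{-2}$. This takes $O(\log\ell)$ steps, so (4) is also the length of the whole job.

On $\mathcal O_k$, the entries of $\tilde H$ and $\tilde v-\tilde H\bar\xi_t$ are $O(\ell^2)$. They are therefore recovered from the sums of residues to within $O(\ell^{-2})$. Call the results $\check H$ and $\check g$, and set $\theta_t=\bar\xi_t+\check H^{-1}\check g$. We have $\check H\ge\beta I/4$ and

$$\check g-\check H(\xi_t-\bar\xi_t)=\tilde v-\tilde H\xi_t+O(1).$$

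Hence $\mathbb E[\|\theta_t-\xi_t\|^2;\mathcal O_k]=O(\log\ell)$.

At time $k$, output the projection of $\theta_t$ from the latest completed job. Its age $k-t$ is deterministic and at most twice (4). Since $\mathbb E\|\xi_k-\xi_t\|^2=\gamma^2m(k-t)$, Minkowski's inequality gives

$$\limsup_{k\to\infty}\frac{\operatorname{MSE}_i(k)}{\log_2k}\le\frac{\gamma^2m^2(m+3)}{2\kappa}\le\frac{\gamma^2m^3}{\kappa}.$$

**Step 4: the case $m=2$.** Fix $T=T_f$ and use $\ell=\ell(T)$. Fast jobs for this frame are launched at times $T+P,T+2P,\dots$ up to $T_{f+2}$. Each floods $O(\log\ell)$ bits per sensor. Choose $P=O(\log\ell)$ with $P\ge W_0$ so that each job ends within $P$ steps, even though two frames share the links.

These jobs supply the outputs for $T_{f+1}<k\le T_{f+2}$. By then the slow job has delivered its short-window solution $\theta_T$. Write $E_t=E_t(2P)$. By (2), $\|\theta_T-\xi_T\|\le CE_T$.

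*Encoding.* The *anchor* $a_i$ of sensor $i$ is the first time after $T$ at which $\|\phi_{a_i,i}\|^2\ge\beta/4$. At a launch time $t$, each sensor takes a snapshot with window $W_0$. If $a_i>t$, it sends a blank. In that case $\|H_i\|\le\beta/(4n)$, so the matrices of the anchored sensors sum to at least $\beta I/4$.

An anchored sensor sets

$$\eta=\frac{\phi_{a_i,i}}{\|\phi_{a_i,i}\|},\qquad\zeta=\frac{z_{a_i,i}}{\|\phi_{a_i,i}\|},\qquad\Pi=I-\eta\eta^\top,\qquad B=H_i\Pi .$$

Let $R\ge1$ be the largest power of two not exceeding $\min\{1/\|B\|,2^\ell\}$. The set

$$\mathcal C=\{\theta:\ \|\theta\|\le2^\ell,\ \ |\zeta-\eta^\top\theta|\le\ell^2,\ \ \|v_i-H_i\theta\|\le\ell^2\}$$

is known to the sensor and contains $\xi_t$ on $\mathcal O_k$.

If $\Delta$ is a difference of two points of $\mathcal C$, then $|\eta^\top\Delta|\le2\ell^2$ and $\|B\Delta\|\le4\ell^2$. Because $m=2$, the projection $\Pi$ has rank one, so $\|B\Delta\|=\|B\|\,\|\Pi\Delta\|$. Together with $\|\Delta\|\le2^{\ell+1}$, this shows that $\mathcal C$ has diameter at most $10\ell^2R$.

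The sensor chooses $b\in R\mathbb Z^2$ within distance $R$ of $\mathcal C$, taking $b=0$ if $\mathcal C$ is empty. Then $\|b-\xi_t\|\le11\ell^2R$. Consequently

$$g:=v_i-\zeta H_i\eta-Bb=(v_i-H_i\xi_t)+H_i\eta(\eta^\top\xi_t-\zeta)+B(\xi_t-b)=O(\ell^2).$$

The sensor floods $a_i-T$, $\log_2R$ and $b/R\bmod\ell^3$. It also floods the entries of $H_i$, $RB$ and $g$, clipped to $[-\ell^3,\ell^3]$ and rounded to multiples of $\ell^{-2}$. The total is $O(\log\ell)$ bits.

*Decoding.* The receiver computes estimates $\theta_t$ in order of launch time. It projects each one, including $\theta_T$, onto the ball of radius $\ell^2$ about $\bar\xi_t$.

For each anchored sensor, it recovers $b$ as the point of the transmitted residue class nearest to $\bar\xi_t$. This is correct because $\|b-\bar\xi_t\|\le12\ell^2R$. Let $t_i<t$ be the last launch time before $a_i$, counting $T$ as a launch time. With $\theta=\theta_{t_i}$, we have the identity

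$$g+B(b-\theta)+H_i(\theta-\bar\xi_t)=v_i-H_i\bar\xi_t+H_i\eta(\eta^\top\theta-\zeta).\tag{5}$$

Both $(b-\theta)/R$ and $\theta-\bar\xi_t$ are $O(\ell^2)$. So the receiver can evaluate the left side of (5) to within $O(1)$. Moreover,

$$|\eta^\top\theta-\zeta|\le\|\theta_{t_i}-\xi_{t_i}\|+CE_{t_i}.$$

Let $\check g$ be the sum of the computed values of (5), and let $\check H$ be the sum of the received matrices $H_i$. Define $\theta_t$ as the projection of $\bar\xi_t+\check H^{-1}\check g$. Since $\check H\ge\beta I/8$,

$$\|\theta_t-\xi_t\|\le CE_t+C\sum_{i:\,a_i\le t}\big(\|\theta_{t_i}-\xi_{t_i}\|+E_{t_i}\big).$$

Strictly fewer sensors are anchored at time $t_i$ than at time $t$. The recursion therefore has depth at most $n$.

At time $k$, output the projection of $\theta_t$ for the last launch time $t\le k-P$. Unrolling the recursion gives, on $\mathcal O_k$,

$$\|\hat\xi_{k,i}-\xi_k\|\le C\Big(E_t+\sum_{j:\,a_j\le t}E_{t_j}\Big).\tag{6}$$

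There are $O(\ell^3)$ launch times $s$. By Lemma 1 and a union bound,

$$\mathbb E\max_sE_s^2=O(P\ln\ell)=O((\ln\ln k)^2).$$

For an open-loop signal, the times $t_j$ are independent of the variables $E_s$. Each term of (6) then has second moment $O(P)=O(\ln\ln k)$. This proves (b). ∎

## 6 Concluding remarks

For Gaussian drift and noise and $m\ge2$, strong connectivity is the exact limit to which the boundedness guarantee of [3] extends under finite rates. Without it, even a sensor that hears from the whole network has unbounded worst-case error, and Theorems 2 and 3 give the order of growth.

Our lower bounds concern the upper limit of the mean-square error, which is the criterion used in [3]. They make no claim about time averages or stationary regressors. The exact leading constant for $m\ge3$, and the corresponding rates under heavy-tailed drift, are not determined here.
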